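\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Prob}{\mathcal P}
\newcommand{\Nat}{\mathbb N}
\newcommand{\Bl}{\mathsf B}
\newcommand{\Tx}{\mathsf T}
\newcommand{\Ys}{\mathsf Y}
\newcommand{\No}{\mathsf N}

\title{One Hidden Bit Makes Generation in the Limit Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From positive examples, one algorithm generates in the limit from every countable class \citep{km24}. \citet{lhjg26a} replaced each example by an unordered pair with exactly one positive member, and asked which classes remain generatable. We show that hiding this bit makes generation as hard as learning in the limit can be. Our results hold for pairs and for every counting rule that forces a bag of examples to contain both labels.
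(1)~Every problem of eventually giving acceptable answers on a data stream is equivalent, by computable translations, to a generation problem of this kind.
(2)~Already for countable classes with decidable membership, generatability is complete for infinite games with $\Pi^0_3$ winning conditions. Hence no criterion by witnesses, dimensions or forbidden infinite structures characterizes it, and some generatable classes have no hyperarithmetical generator. In particular, the finite witnesses of Li et al.\ are not necessary.
(3)~On countable classes, for any task and a general family of data models, adversarial learning, order-independent learning, consistency on random data and learning at an exponential rate are equivalent. On uncountable classes the order of the pairs can be indispensable.

\smallskip\noindent\textbf{Keywords:} generation in the limit, contrastive presentations, label proportions, infinite games, universal rates
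\end{abstract}

\section{Introduction}

The theory of learning in the limit begun by \citet{gold67} owes much of its shape to simple criteria. A countable class can be identified from positive examples exactly when its members have finite tell-tale sets \citep{angluin80}.

\citet{km24} asked the learner only to produce unseen positives, and found that every countable class of infinite languages allows this, by one algorithm that makes membership queries. For uncountable classes there is again a criterion by finite witnesses, and a generator never needs the order of its examples \citep{lhjg26b}.

\citet{lhjg26a} studied a weaker signal, in which each observation is an unordered pair with exactly one positive member. For identification they obtained a tell-tale theorem. For generation they settled finite classes and gave a sufficient condition by finite witnesses. They asked whether this condition is necessary, whether the order of the pairs can matter, and what happens for random pairs. Behind these questions lies a broader one: does the simple theory of generation survive when supervision is indirect? We prove that it does not, and we determine exactly how complicated it becomes.

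\paragraph{The model.}
Fix $r\ge2$ and a nonempty set $W\subseteq\{1,\dots,r-1\}$. An observation is a \emph{bag} of $r$ examples whose number of positives lies in $W$, and every positive must eventually appear in a bag. Contrastive pairs are the case $r=2$, $W=\{1\}$. Other cases are multiple-choice questions without the answer key, exact or approximate label proportions, and bags known only to contain both labels.

\paragraph{Two examples.}
A pair can play two opposite roles.
\begin{itemize}
\item If $z$ is negative under every hypothesis, then $\{x,z\}$ says that $x$ is positive. Such pairs carry an ordinary text.
\item If every hypothesis contains exactly one of $p$ and $\bar p$, then $\{p,\bar p\}$ says nothing. It still fulfils the obligation to show whichever point is positive.
\end{itemize}
In a text, the acceptable outputs are themselves the evidence. Pairs of the second kind break this link.

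\subsection{Main results}

All results hold for every $r$ and $W$ as above.

\paragraph{(1) Universality.}
Take any family of data streams, each with its own set of acceptable answers from a countable set. We construct a class that is generatable from bags exactly when some learner is eventually right on each stream (Theorem~\ref{thm:universal}). Generators and learners compute each other. So identification, list identification and classification in the limit, from clean or corrupted data, are all special cases of generation from clean contrastive pairs.

\paragraph{(2) The exact complexity of countable classes.}
By definition, a countable class is generatable when the generator wins a certain infinite game with a $\Pi^0_3$ winning condition. We prove that every such game reduces to generation from a countable class (Theorem~\ref{thm:complete}). In this sense the definition cannot be simplified. The generatable classes form a set outside the $\sigma$-algebra generated by the analytic sets (Corollary~\ref{cor:nocriterion}), which rules out all the usual forms of learnability criteria. There is also a generatable class with decidable membership and no hyperarithmetical generator (Corollary~\ref{cor:noalgorithm}). A small explicit class answers the witness question in the negative (Proposition~\ref{prop:witness}).

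\paragraph{(3) Order and randomness.}
On countable classes, a learner that succeeds on adversarial streams can be made to ignore their order, and it then has exponentially small error on random data. Conversely, vanishing error on random data yields an adversarial learner (Theorem~\ref{thm:equiv}). We prove this for arbitrary tasks and a general family of data models. It follows that random bags leave the complexity in (2) unchanged. Countability is needed: some class of size continuum is generatable, but only by using the order of the bags (Theorem~\ref{thm:order}).

\subsection{The idea: guards and mute bags}

We would like to carry the data by pairs of the first kind and to place the acceptable answers in pairs of the second kind, which we call \emph{mute}. The difficulty is that the adversary may combine points in unintended ways. We prevent this by adding finitely many hypotheses, the \emph{guards}. Any unintended bag that touches the data refutes a guard, and after that generation is trivial. While no guard is refuted, the generator must serve all of them, and this confines its outputs to the points that encode answers.

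For countable classes we cannot afford one hypothesis for each data stream. We use one hypothesis for each finite piece of the opponent's strategy in a game, together with finitely many numerical bounds. Ever longer pieces fit together into a full strategy. The times at which the generator starts to serve these hypotheses then bound a winning reply to that strategy.

\paragraph{Organization.}
Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and definitions. Section~\ref{sec:guards} constructs the guards. Sections~\ref{sec:universal}, \ref{sec:countable} and~\ref{sec:random} treat universality, countable classes and random data. The appendix proves the guard lemma and shows two places where the hardness stops.

\section{Related Work}\label{sec:related}

\paragraph{Identification in the limit.}
We use the locking argument of \citet{bb75}. Order independence for identification from text is classical \citep{fulk90}. \citet{angluin88} showed that distribution-free random texts do not enlarge the identifiable classes, and our passage from random to adversarial data adapts this idea. \citet{beros14} located the standard identification criteria in the arithmetical hierarchy.

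\paragraph{Generation in the limit.}
The closest works are \citet{lhjg26a,lhjg26b}. The first introduces contrastive presentations and shows that a countable class can fail although all its finite subclasses are generatable. Its example uses two fixed hypotheses to restrict the available pairs. This is the starting point for our guards and for Proposition~\ref{prop:witness}. The second characterizes generation from text on arbitrary classes. \citet{lrt25} characterize uniform and non-uniform generation from text. Rates for random texts are studied by \citet{kmv25}, and by \citet{cpt25} for list identification, in the framework of \citet{bhmvy21}. Bags with known label proportions are a standard form of weak supervision \citep{qscl09}.

\paragraph{Games and limits of characterizations.}
\citet{bhmsy19} ruled out dimension-like criteria for a statistical learning problem by an independence result about uncountable sets. Our obstruction is a theorem of ZFC about countable classes. We use standard tools from \citet{kechris95}, including the unfolding of a game by witnesses. The minimization of ordinal labels in Theorem~\ref{thm:equiv} is modelled on proofs of positional determinacy \citep{klarlund94,gw06}.

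\section{Preliminaries}\label{sec:prelim}

\paragraph{Setting.}
The example space $\X$ is countably infinite and has a fixed enumeration. A \emph{hypothesis} is an infinite subset of $\X$ with infinite complement. A \emph{class} is a set of hypotheses, not necessarily countable. It is \emph{indexed} if it has a list $h_1,h_2,\dots$ in which ``$x\in h_i$'' is decidable. A \emph{text} for a set $K$ is an infinite sequence whose set of entries is $K$. We write $t\sqsubseteq t'$ if $t$ is a prefix of $t'$, and $t|n$ for the prefix of length $n$.

Throughout, $r\ge2$ and $\varnothing\ne W\subseteq\{1,\dots,r-1\}$ are fixed. Put $w_-=\min W$ and $w_+=\max W$.

\begin{definition}[Generation from bags]
A \emph{bag} is an $r$-element subset $e$ of $\X$. It is \emph{valid} for $h$ if $|e\cap h|\in W$. A \emph{presentation} of $h$ is an infinite sequence of valid bags whose union contains $h$. A \emph{generator} is a total map $G$ from finite sequences of bags to $\X$. It is \emph{correct} for $h$ on $\sigma$ if $G(\sigma)$ lies in $h$ and in no bag of $\sigma$. It \emph{generates} $\Hyp$ if, for each $h\in\Hyp$, it is correct for $h$ on all sufficiently long prefixes of each presentation of $h$.
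\end{definition}

A map on finite sequences is \emph{set-driven} if its value depends only on the set of entries. A hypothesis is \emph{consistent} with a sequence of bags if all of them are valid for it, and is \emph{refuted} otherwise.

\begin{definition}[$\Pi^0_3$ games]
Players I and II alternately choose natural numbers and so produce $p\in\Nat^\Nat$. The game is given by a predicate $Q$, and II wins if
\[
\forall j\ \exists N\ \forall n\quad Q(j,N,p|n).
\]
The game is \emph{computable} if $Q$ is.
\end{definition}

We need two classical theorems and the locking lemma.

\begin{theorem}[\citealp{davis64}]\label{thm:davis}
In every $\Pi^0_3$ game, one of the players has a winning strategy.
\end{theorem}

\begin{theorem}[Kleene; see {\citealp[Chapter~16]{rogers67}}]\label{thm:kleene}
Some computable tree of finite sequences of natural numbers has an infinite branch but no hyperarithmetical one.
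\end{theorem}

Fix a generator $G$ and a set $\Gamma$ of bags. We say that $\sigma$ \emph{locks $h$ in $\Gamma$} if $G$ is correct for $h$ on $\sigma$ and on every finite extension of $\sigma$ by bags of $\Gamma$. A lock persists if we extend $\sigma$ within $\Gamma$ or shrink $\Gamma$.

\begin{lemma}[Locking, after \citealp{bb75}]\label{lem:lock}
Let $G$ generate $\{h\}$, and let $\Gamma$ be a set of bags that are valid for $h$ and cover $h$. Every finite sequence from $\Gamma$ extends within $\Gamma$ to one that locks $h$ in $\Gamma$.
\end{lemma}

\begin{proof}
Otherwise we can alternately extend to a sequence on which $G$ errs and append the next bag in an enumeration of $\Gamma$. This gives a presentation of $h$ with infinitely many errors.
\end{proof}

\section{Guards and Mute Bags}\label{sec:guards}

\subsection{The guards}

We divide the example space into finitely many \emph{columns}. For a parameter $m$, they are grouped into \emph{blocks} of $r$ columns each:
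\begin{itemize}
\item blocks $\Bl_0,\dots,\Bl_m$, whose first columns are called \emph{leads};
\item three \emph{data blocks} $\Tx,\Ys,\No$, whose first columns are called \emph{heads}.
\end{itemize}
The blocks $\Ys$ and $\No$ share their head. Apart from this, the blocks are disjoint.

\begin{lemma}[Guards]\label{lem:guards}
For some $m\ge1$ there are maps $\gamma_1,\dots,\gamma_m$ from the columns to $\{0,1\}$ with these properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item The sum of each $\gamma_i$ over each block lies in $W$.
\item $\gamma_i$ equals $1$ on the lead of $\Bl_j$ if and only if $i\ne j$.
\item The lead of $\Bl_0$ is the only column on which all $\gamma_i$ equal $1$.
\item Suppose that a multiset of $r$ columns meets a data block and that each $\gamma_i$ has sum in $W$ over it. Then it equals $\Tx$, $\Ys$ or $\No$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
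Choose the maps at random subject to (a) and (b). An averaging argument shows that a multiset forbidden by (d) is rejected by almost every one of the $m$ maps with probability bounded away from zero. There are only polynomially many multisets. Appendix~\ref{app:guards} has the full proof.
\end{proof}

We fix such maps, and also write $\gamma_i$ for the union of the columns on which $\gamma_i=1$. These sets are the \emph{guards}. A bag \emph{of type} $\mathsf C$ has one point in each column of the block $\mathsf C$. By (a), it is valid for all guards.

\subsection{Coding data and answers}

We now fill the columns with points.
\begin{itemize}
\item For $1\le j\le m$, the block $\Bl_j$ is the union of infinitely many disjoint bags of type $\Bl_j$.
\item The block $\Bl_0$ is the union of disjoint bags $a_{y,n}$ of type $\Bl_0$, for $y,n\in\Nat$. The lead point of $a_{y,n}$ is an \emph{answer point for $y$}.
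\item The head of $\Tx$ consists of points $x_\omega$ for $\omega\in\Nat^2$, and each other column of $\Tx$ is one point. Let $e_\omega$ be the bag of type $\Tx$ that contains $x_\omega$.
\end{itemize}
The bags named in the first two items are \emph{mute}. The columns of $\Ys$ and $\No$ stay empty until Section~\ref{sec:countable}.

\begin{definition}[Coded hypotheses]
For $K\subseteq\Nat^2$ and $A\subseteq\Nat$, a set $s$ \emph{codes} $(K,A)$ if the following hold.
\begin{itemize}
\item It meets $a_{y,n}$ in exactly the last $w_-$ points when $y\notin A$, and it meets every other mute bag in exactly the first $w_-$ points.
\item It contains $x_\omega$ if and only if $\omega\in K$, and it contains exactly the first $w_--1$ of the other $r-1$ points of $\Tx$.
\end{itemize}
\end{definition}

Mute bags are valid for all guards and all coded sets, so these sets are infinite and co-infinite. If $s$ codes $(K,A)$, then
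\begin{equation}\label{eq:code}
e_\omega\text{ is valid for }s\iff\omega\in K,\qquad
\text{an answer point for $y$ lies in }s\iff y\in A.
\end{equation}
By Lemma~\ref{lem:guards}(c), the intersection of the guards is the set of answer points.

Call a presentation \emph{guarded} if it refutes no guard. By Lemma~\ref{lem:guards}(d), each of its bags that meets a data block has type $\Tx$, $\Ys$ or $\No$. So the bags of type $\Tx$ in a guarded presentation of $s$ are exactly the $e_\omega$ with $\omega\in K$.

\begin{lemma}[Guarded presentations suffice]\label{lem:suffice}
Let $\Hyp$ consist of the guards and some coded hypotheses. Let $M$ map finite sequences of bags to $\Nat$. Suppose that whenever $s\in\Hyp$ codes $(K,A)$, the values of $M$ eventually lie in $A$ along every guarded presentation of $s$. Then $\Hyp$ has a generator computable from $M$.
\end{lemma}

\begin{proof}
If $\sigma$ refutes some guard $\gamma_j$, output an unseen lead point of $\Bl_j$. It lies in every member of $\Hyp$ except $\gamma_j$, which is not the target. Otherwise output an unseen answer point for $M(\sigma)$. This is correct for all guards, and by \eqref{eq:code} it is eventually correct on each guarded presentation of a coded hypothesis.
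\end{proof}

\section{Universality}\label{sec:universal}

\subsection{Every limit problem is a generation problem}

\begin{definition}[Limit problems]
A \emph{limit problem} is a family $\Prob=((K_i,A_i))_{i\in I}$ of pairs of subsets of $\Nat$ with every $K_i$ infinite. A total map $M$ from finite sequences over $\Nat$ to $\Nat$ \emph{solves} $\Prob$ if, for every $i$, its values eventually lie in $A_i$ along every text for $K_i$.
\end{definition}

The use of texts is no restriction. Given any family of streams over a countable alphabet, represent each stream by its set of prefixes. The stream yields a text for this set, and any such text yields longer and longer prefixes of the stream.

\begin{theorem}[Universality]\label{thm:universal}
For each limit problem $\Prob$ there is a class $\Hyp_\Prob$ of size at most $\max\{|I|,\aleph_0\}$ such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
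\item every solution of $\Prob$ computes a generator for $\Hyp_\Prob$;
\item every generator for $\Hyp_\Prob$ computes a solution of $\Prob$, which is set-driven if the generator is.
\end{enumerate}
If $I=\Nat$ and the sets $K_i,A_i$ are uniformly decidable, then $\Hyp_\Prob$ is indexed.
\end{theorem}

\begin{proof}
The class consists of the guards and, for $c\in\Nat$ and $i\in I$, the hypothesis $s_{c,i}$ that codes
\[
\big((\{0,\dots,c-1\}\times\Nat)\cup(\{c\}\times K_i),\ A_i\big).
\]
The claims about size and indexing are immediate.

(a) Among the bags $e_{(c,n)}$ seen so far, keep those with the largest $c$, and give their second coordinates, in order, to the solution of $\Prob$. On a guarded presentation of $s_{c,i}$ these inputs are eventually longer and longer prefixes of one text for $K_i$. Apply Lemma~\ref{lem:suffice}.

(b) Let $G$ be a generator, and let $\Gamma$ consist of all mute bags and all $e_\omega$. These bags cover $\X$ and are valid for the guards. By $m$ uses of Lemma~\ref{lem:lock}, some $\sigma$ from $\Gamma$ locks all guards in $\Gamma$. Fix $c$ larger than the first coordinate of every $\omega$ with $e_\omega$ in $\sigma$. Let $d_1,d_2,\dots$ computably list the mute bags and the $e_{(c',n)}$ with $c'<c$.

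Given an input whose distinct entries are $n_1,\dots,n_l$ in order of appearance, compute
\[
G\big(\sigma,\ d_1,e_{(c,n_1)},\ \dots,\ d_l,e_{(c,n_l)}\big).
\]
This point lies in all guards, so it is an answer point for some $y$. Output $y$. Along a text for $K_i$, the arguments of $G$ grow to a presentation of $s_{c,i}$, so eventually $y\in A_i$. The set of bags given to $G$ depends only on $\{n_1,\dots,n_l\}$.
\end{proof}

\subsection{The order can matter}

Every class that is generatable from text has a set-driven generator \citep{lhjg26b}. Universality reduces the corresponding question for bags to one about limit problems.

\begin{theorem}[Order dependence]\label{thm:order}
Some class of size continuum is generatable from bags but has no set-driven generator.
\end{theorem}

\begin{proof}
Identify the answers with the finite injective sequences over $\Nat$, ordered by $\sqsubseteq$. For each infinite $K\subseteq\Nat$ and each antichain $B$, take the instance $(K,A)$ in which $A$ consists of the sequences that have all entries in $K$ and are not in $B$. Listing the examples in order of first appearance solves this problem, since these lists grow along a chain and at most one of them lies in $B$. By Theorem~\ref{thm:universal} it remains to exclude a set-driven solution $M$.

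Along any text for an infinite set $K$, the outputs of $M$ would have three properties: (i) they eventually have all entries in $K$; (ii) no output recurs infinitely often; (iii) they contain no infinite antichain. Indeed, we may choose $B$ to be empty, a singleton, or that antichain. For finite $T$ put
\[
O(T)=\{M(S):S\supseteq T\text{ finite}\},
\]
and call a set of sequences \emph{thin} if it is a finite union of chains.

\emph{Some $O(T)$ is thin.} Each of its infinite chains uses infinitely many numbers. Choose one outside $T$ for each such chain, and let $K$ be $\Nat$ without the chosen numbers. Only finitely many members of $O(T)$ have all entries in $K$. Since $T\subseteq K$, this contradicts (i) and (ii).

\emph{No $O(T)$ is thin.} Call $Z$ \emph{large} if $Z\cap O(T)$ is never thin. The set of all sequences is large. Since $O(T)$ decreases as $T$ grows, a finite union is large only if one of its parts is. Given a large $Z$ and a finite $T$, choose incomparable $a,a'\in Z\cap O(T)$. A sequence comparable with both is one of their finitely many common prefixes. So for one of them, say $a$, the set $Z'$ of members of $Z$ incomparable with $a$ is large. Choose $S\supseteq T$ with $M(S)=a$, and repeat with $Z'$ and $S\cup\{\min(\Nat\setminus S)\}$.

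We obtain finite sets $S_1\subset S_2\subset\cdots$ with union $\Nat$ whose values $M(S_j)$ are pairwise incomparable. A text that passes through these sets contradicts (iii).
\end{proof}

\section{Countable Classes: No Tell-Tale Theorem}\label{sec:countable}

\subsection{Finite witnesses are not necessary}

In this subsection the bags are contrastive pairs. Suppose that each $h$ is given a finite witness $T(h)\subseteq h$. For a finite set $E$ of pairs, consider the hypotheses that are consistent with $E$ and whose witnesses lie in $\bigcup E$. \citet{lhjg26a} call $T$ \emph{compatible} if this family, whenever it is nonempty, has a common point outside $\bigcup E$. They prove that this suffices for generation and ask about the converse.

\begin{proposition}\label{prop:witness}
Some indexed class is generatable from contrastive pairs and has no compatible witness assignment.
\end{proposition}

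\begin{proof}
Let $\X$ be the disjoint union of $U=\{u_0,u_1,\dots\}$, $V=\{v_0,v_1,\dots\}$, $C=\{c_1,c_2,\dots\}$ and $\{z\}$. The class consists of
\[
a=U\cup C,\qquad b=V\cup C,\qquad s_n=\{c_1,\dots,c_n\}\cup(U\setminus\{u_n\})\cup(V\setminus\{v_n\})\quad(n\ge1).
\]
A pair valid for $a$ and $b$ joins $U$ to $V$ or $C$ to $z$. It is also valid for $s_n$ exactly when it is $\{u_n,v_j\}$ or $\{u_j,v_n\}$ with $j\ne n$, or $\{c_j,z\}$ with $j\le n$.

\emph{A generator.} At time $l$, if $b$ is refuted, output an unseen $u_j$ with $j\ge l$. Otherwise, if $a$ is refuted, output an unseen $v_j$ with $j\ge l$. These outputs are eventually correct for every remaining target. Suppose now that neither is refuted. Once $u_0$ or $v_0$ has appeared, at most one $s_n$ is consistent. If there is such an $s_n$, output an unseen point of it. In all other cases output an unseen point of $C$. Every target contains $u_0$ or $v_0$, so a target $s_n$ is eventually served. If the target is $a$ or $b$, then $c_{n+1}$ eventually appears and refutes the surviving $s_n$.

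\emph{No witnesses.} Given $T$, choose $n$ so that $T(a)\cup T(b)$ contains no $c_j$ with $j>n$. Cover $T(a)\cup T(b)\cup T(s_n)\cup\{c_1,\dots,c_n\}$ by a finite set $E$ of pairs valid for $a$, $b$ and $s_n$. Then $a\cap b\cap s_n\subseteq\bigcup E$, so $T$ is not compatible.
\end{proof}

One might hope to repair the condition by a richer kind of witness. The rest of the section shows that this is impossible.

\subsection{Selecting a branch in the limit}

Let $R$ be a nonempty set of pairs $(t,z)$ of finite sequences over $\Nat$ of equal length, closed under taking prefixes. Coordinates are numbered from $1$. For $\tau\in\Nat^\Nat$ put
\[
C_\tau=\{z\in\Nat^\Nat:(\tau|k,z|k)\in R\text{ for all }k\}.
\]
A \emph{limit selector} for $R$ is a map $\psi$ from finite sequences to $\Nat^\Nat$ such that, for every $\tau$, the guesses $\psi(\tau|n)$ converge coordinatewise to a point $z(\tau)\in C_\tau$.

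\begin{proposition}[Selection]\label{prop:select}
There is a countable class $\Hyp_R$, with membership uniformly computable from $R$, such that:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item if $R$ has a limit selector, then $\Hyp_R$ is generatable;
\item if $G$ generates $\Hyp_R$, then every $C_\tau$ has a point that is arithmetical in $(G,R,\tau)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We describe the class and then prove (a) and (b).

\emph{Nodes.} A \emph{node} of depth $k\ge0$ is a tuple $v=(t;n_1,\dots,n_k)$, where $t$ is a finite sequence over $\Nat$, called the \emph{string} of $v$, and $0=n_0<n_1<\dots<n_k=|t|$. Its \emph{chain} consists of the nodes $v^{(j)}=(t|n_j;n_1,\dots,n_j)$ for $0\le j\le k$. The node is \emph{alive} if $(t|k,z)\in R$ for some $z$ with $z_j\le n_j$ for all $1\le j\le k$, and \emph{dead} otherwise.

Identify the answers with the finite sets of nodes. An answer is \emph{sound} if it does not contain the whole chain of any dead node. Put
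\[
A_v=\{\text{sound answers that contain }v\},\qquad K_v=\Nat^2\setminus\{(j,n_j):1\le j\le k\}.
\]

\emph{The class.} The common head of $\Ys$ and $\No$ gets a point $\alpha_t$ for each finite sequence $t$. The second column of $\Ys$ gets a point $\beta_n$ for each $n\in\Nat$. Every other column of these blocks gets one \emph{padding} point. Let $Y_{t,n}$ be the bag of type $\Ys$ through $\alpha_t$ and $\beta_n$, and let $N_t$ be the bag of type $\No$ through $\alpha_t$.

The class consists of the guards and one hypothesis $s_v$ for each node $v$. It codes $(K_v,A_v)$. It contains exactly the first $w_--1$ of the $r-2$ padding points of $\Ys$, and exactly the first $w_+$ of the $r-1$ padding points of $\No$. If $t_v$ is the string of $v$, then
\[
\alpha_t\in s_v\iff t\sqsubseteq t_v,\qquad \beta_n\in s_v\iff n>|t_v|.
\]
All of this is decidable from $R$. Since $w_--1$ and $w_++1$ are not in $W$, we have:
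\begin{itemize}
\item $N_t$ is valid for $s_v$ if and only if $\alpha_t\notin s_v$;
\item $Y_{t,n}$ is valid for $s_v$ if $s_v$ contains exactly one of $\alpha_t,\beta_n$, and is invalid if it contains neither.
\end{itemize}

\emph{Proof of (a).} Let $\psi$ be a limit selector. For each finite $t$, choose $\varphi(t)$ with $(t,\varphi(t))\in R$ that has the longest possible common prefix with $\psi(t)$. If $t=\tau|n$, then $z(\tau)|n$ is a candidate. Hence $\varphi(t)$ exists, and for every $\tau$ and $j$,
\begin{equation}\label{eq:conv}
\varphi_j(\tau|n)=z_j(\tau)\quad\text{for all large }n.
\end{equation}

At a given time, call $v$ \emph{active} if $s_v$ is consistent and $\alpha_{t_v}$ has appeared. Each string belongs to finitely many nodes, so finitely many nodes are active. An active node $u=(t;n_1,\dots,n_k)$ \emph{blocks} $u^{(j-1)}$ for every $1\le j\le k$ with $n_j<\varphi_j(t)$. Our answer is the set of active nodes that are not blocked.

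The answer is sound. Indeed, let $u$ be dead and active. Since $(t|k,\varphi(t)|k)\in R$, we have $n_j<\varphi_j(t)$ for some $j\le k$, so $u$ blocks a member of its own chain.

Consider a guarded presentation of $s_v$, where $v$ has depth $j-1$. The node $v$ is eventually always active. Suppose that it is blocked at an infinite increasing sequence of times, by nodes $u_1,u_2,\dots$ with strings $t_1,t_2,\dots$. Every pair $(j,n)$ lies in $K_v$, so every bag $e_{(j,n)}$ appears. This bag refutes all nodes whose $j$th number is $n$. Therefore
\begin{equation}\label{eq:diverge}
\varphi_j(t_i)>n_j(u_i)\longrightarrow\infty,\qquad |t_i|\ge n_j(u_i)\longrightarrow\infty .
\end{equation}

Fix $i$. When $u_i$ was active, $\alpha_{t_i}$ had appeared in a bag valid for $s_{u_i}$. As $\alpha_{t_i}\in s_{u_i}$, this bag is not $N_{t_i}$, so it is $Y_{t_i,n}$ for some $n$. For all large $l$, it is also valid for $s_{u_l}$, and $|t_l|\ge n$ gives $\beta_n\notin s_{u_l}$. So $\alpha_{t_i}\in s_{u_l}$, that is, $t_i\sqsubseteq t_l$. It follows that any two of the strings $t_i$ are comparable, and they are prefixes of a single $\tau$. Now \eqref{eq:diverge} contradicts \eqref{eq:conv}.

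So the answer eventually lies in $A_v$, and Lemma~\ref{lem:suffice} gives a generator.

\emph{Proof of (b).} Fix $\tau$. Let $\Gamma$ consist of the mute bags, all $e_\omega$, the bags $Y_{t,|t|}$ with $t\sqsubseteq\tau$, and the bags $N_t$ with $t\not\sqsubseteq\tau$. They cover $\X$ and are valid for the guards. For a node $v=(\tau|n_k;n_1,\dots,n_k)$, let
\[
\Gamma_v=\Gamma\setminus\{e_{(j,n_j)}:1\le j\le k\}.
\]
If $t\sqsubseteq\tau$, then $s_v$ contains exactly one of $\alpha_t$ and $\beta_{|t|}$. If $t\not\sqsubseteq\tau$, then $\alpha_t\notin s_v$. So the bags of $\Gamma_v$ are valid for $s_v$, and they cover it.

Let $v_0$ be the node of depth $0$. By Lemma~\ref{lem:lock}, some $\sigma_0$ from $\Gamma=\Gamma_{v_0}$ locks all guards and $s_{v_0}$ in $\Gamma$. Suppose that $v_k$ and a sequence $\sigma_k$ from $\Gamma_{v_k}$ are given. Choose $n_{k+1}>n_k$ such that $e_{(k+1,n_{k+1})}$ does not occur in $\sigma_k$, and put $v_{k+1}=(\tau|n_{k+1};n_1,\dots,n_{k+1})$. Then $\sigma_k$ is a sequence from $\Gamma_{v_{k+1}}\subseteq\Gamma_{v_k}$. Extend it within $\Gamma_{v_{k+1}}$ to a sequence $\sigma_{k+1}$ that locks $s_{v_{k+1}}$ in $\Gamma_{v_{k+1}}$.

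All earlier locks persist, so $G(\sigma_k)$ lies in all guards and in $s_{v_0},\dots,s_{v_k}$. It is thus an answer point for a sound answer that contains the chain of $v_k$. Hence every $v_k$ is alive. The sequences $z$ with $(\tau||z|,z)\in R$ and $z_j\le n_j$ for all $j$ therefore form an infinite, finitely branching tree. By K\H{o}nig's lemma it has an infinite branch, which lies in $C_\tau$.

Locking is a $\Pi^0_1$ property relative to $(G,R,\tau)$. If we always make the least possible choice, then $(n_k)$ is computable from the jump of $(G,R,\tau)$, and the leftmost infinite branch is arithmetical in $(G,R,\tau)$.
\end{proof}

\subsection{Completeness}

We represent a countable class by its membership matrix, a point of $\{0,1\}^{\Nat\times\Nat}$.

\begin{theorem}[Completeness]\label{thm:complete}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item From a countable class one can uniformly compute a $\Pi^0_3$ game in which II has a winning strategy if and only if the class is generatable from bags.
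\item From a $\Pi^0_3$ game one can uniformly compute a countable class that is generatable from bags if and only if II has a winning strategy.
\end{enumerate}
In particular, deciding generatability of indexed classes and deciding the winner of computable $\Pi^0_3$ games are many-one equivalent.
\end{theorem}

\begin{proof}
(a) Player I plays bags and II plays points. Player II wins if, for every $h_j$, some bag is invalid for $h_j$, or some point of $h_j$ never appears, or all but finitely many outputs are correct for $h_j$. Each alternative is a $\Sigma^0_2$ condition, so the game is $\Pi^0_3$. A winning strategy for II is the same thing as a successful generator.

(b) Number the positions at which I moves, so that each $\tau\in\Nat^\Nat$ is a strategy for I. Read each $z\in\Nat^\Nat$ as the interleaving of a play $p$ and a sequence $(N_j)$. Impose the conditions that each move of I in $p$ agrees with $\tau$, and that $Q(j,N_j,p|n)$ holds for all $j,n$. Each condition involves finitely many coordinates. Let $R$ consist of the pairs $(t,z)$ that violate no condition whose coordinates they all specify. Then $R$ is computable from $Q$, and $C_\tau\ne\varnothing$ exactly when II wins some play that follows $\tau$. We take the class $\Hyp_R$.

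If I has a winning strategy $\tau$, then $C_\tau=\varnothing$. By Proposition~\ref{prop:select}(b) there is no generator.

Suppose that II has a winning strategy. Let $p(\tau)$ be its play against $\tau$, and let $N_j(\tau)$ be the least $N$ such that $Q(j,N,p(\tau)|n)$ holds for all $n$. Together they form a point of $C_\tau$. From a finite prefix $t$ of $\tau$, simulate the play as far as $t$ permits. Guess these moves, and guess for $N_j$ the least value that they do not rule out, using $0$ for any undefined guess. Each move is eventually known, and each $N<N_j(\tau)$ is eventually ruled out. So the guesses form a limit selector, and Proposition~\ref{prop:select}(a) gives a generator.

By Theorem~\ref{thm:davis}, one of the two cases holds.
\end{proof}

The usual learnability criteria have one of two forms. Some ask for a countable object, such as tell-tales, witnesses, a chain of subclasses or a bound on a dimension, that satisfies a Borel condition on the membership matrix. These define analytic sets. Others forbid such an object, for example an infinite shattered tree. These define co-analytic sets. No countable Boolean combination of criteria of these forms describes generation from bags.

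\begin{corollary}[No criterion]\label{cor:nocriterion}
The set of matrices of classes generatable from bags does not belong to the $\sigma$-algebra $\mathfrak S$ generated by the analytic sets.
\end{corollary}

\begin{proof}
Let $\mathfrak G$ consist of the sets
\[
\{x:\text{II has a winning strategy for the payoff }P_x\},\qquad P\subseteq\{0,1\}^\Nat\times\Nat^\Nat\text{ a }\boldsymbol\Pi^0_3\text{ set}.
\]
It contains the analytic sets, where II plays a witness, and the co-analytic sets, where I does. It is closed under countable unions and intersections, since II or I can choose the index by a preliminary move. So $\mathfrak S\subseteq\mathfrak G$.

A universal $\boldsymbol\Pi^0_3$ set \citep[Theorem~22.3]{kechris95} gives a universal set for $\mathfrak G$. Its diagonal is a set $D\in\mathfrak G$ whose complement is not in $\mathfrak G$, and hence $D\notin\mathfrak S$. By Theorem~\ref{thm:complete}(b), $D$ is a continuous preimage of the set of generatable matrices. Since $\mathfrak S$ is closed under continuous preimages, the claim follows.
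\end{proof}

\begin{corollary}[No algorithm]\label{cor:noalgorithm}
Some indexed class is generatable from bags but has no hyperarithmetical generator.
\end{corollary}

\begin{proof}
Let $R$ consist of all $(t,z)$ with $|t|=|z|$ and $z$ in the tree of Theorem~\ref{thm:kleene}. Any branch is a constant limit selector, so the indexed class $\Hyp_R$ is generatable. By Proposition~\ref{prop:select}(b) with $\tau=(0,0,\dots)$, a hyperarithmetical generator would give a hyperarithmetical branch.
\end{proof}

By comparison, the criterion of \citet{lhjg26a} for contrastive identification is arithmetical in the membership matrix. So the less demanding of the two tasks has by far the more complicated theory.

\section{Order and Randomness on Countable Classes}\label{sec:random}

Although there is no simple criterion, countable classes obey a general law. It needs very little from the data or the task.

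\begin{definition}[Countable learning problems]
Let $\Omega$ be a countable set of observations, and fix a countable set of answers. Each of countably many targets $h_1,h_2,\dots$ comes with:
\begin{itemize}
\item a set $A_h$ of acceptable answers;
\item a family of \emph{consistent} finite subsets of $\Omega$, closed under subsets;
\item a \emph{progress} function $\pi_h$ from finite subsets of $\Omega$ to $\Nat$, nondecreasing under inclusion.
\end{itemize}
A set $E\subseteq\Omega$ is a \emph{data set} for $h$ if its finite subsets are all consistent and $\pi_h$ is unbounded on them. A \emph{presentation} of $h$ is a text for a data set. A distribution on $\Omega$ is \emph{admissible} for $h$ if its support is a data set.
\end{definition}

Data sets are necessarily infinite. For bags, $\pi_h(S)$ is the largest $n$ such that $S$ covers the first $n$ points of $h$. For pairs, the admissible distributions are those proposed by \citet{lhjg26a}. The definition also covers texts for infinite languages, labelled data, and data with at most $k$ distinct corrupt observations. An unknown finite budget is covered by using one target $(h,k)$ for each $k$.

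\begin{theorem}[Four equivalent notions]\label{thm:equiv}
For a countable learning problem the following are equivalent.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Some learner eventually gives only acceptable answers on every presentation of every target.
\item Some set-driven learner does so.
\item Some deterministic learner has error probability at most $Ce^{-cn}$ on $n$ independent samples, for every target $h$ and admissible $\mu$. Here $C,c>0$ may depend on $h$ and $\mu$.
\item Some randomized learner has error probability tending to $0$ for every target and every admissible distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication from (c) to (d) is trivial. We prove the other three in turn, and apply consistency and progress to a sequence through its set of entries.

\emph{From (a) to (b).} Let $M$ be a learner. For each $h$ define a threshold $\theta_h$ on finite sequences, equal to $0$ on the empty one. If $\sigma'$ extends $\sigma$ by one observation, put
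\[
\theta_h(\sigma')=\begin{cases}\pi_h(\sigma')+1&\text{if $\sigma'$ is consistent for $h$, }\pi_h(\sigma')\ge\theta_h(\sigma)\text{ and }M(\sigma')\notin A_h,\\ \theta_h(\sigma)&\text{otherwise.}\end{cases}
\]
For every nonempty $\sigma$ that is consistent for $h$, this gives
\begin{equation}\label{eq:threshold}
\pi_h(\sigma)\ge\theta_h(\sigma)\ \Longrightarrow\ M(\sigma)\in A_h.
\end{equation}
An infinite sequence along which $\theta_h$ rose infinitely often would be a presentation of $h$ with infinitely many errors. So the relation ``$\sigma'$ extends $\sigma$ and $\theta_h(\sigma')>\theta_h(\sigma)$'' is well founded. Let $\rho_h$ be its ordinal rank function. It does not increase under extension, and it drops whenever $\theta_h$ rises. Hence the tuple
\[
\lambda_j(\sigma)=\big(\rho_{h_1}(\sigma),\theta_{h_1}(\sigma),\dots,\rho_{h_j}(\sigma),\theta_{h_j}(\sigma)\big)
\]
does not increase under extension in the lexicographic order, which is a well-order for fixed $j$. If there are only finitely many targets, we list them with repetitions.

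For a finite nonempty $S$, let $\Lambda_j(S)$ be the least value of $\lambda_j$ over all finite sequences whose set of entries is $S$. It is a prefix of $\Lambda_{j+1}(S)$. Moreover $S\subseteq S'$ implies $\Lambda_j(S')\le\Lambda_j(S)$, because a minimizer for $S$ extends to a sequence for $S'$. Choose $\sigma_S$ attaining $\Lambda_{|S|}(S)$ and define $M^*(S)=M(\sigma_S)$.

Let $S_n$ be the set of the first $n$ observations in a presentation of $h_j$. Then $|S_n|\to\infty$ and $\Lambda_j(S_n)$ is eventually constant. So $\theta_{h_j}(\sigma_{S_n})$ is eventually constant, while $\pi_{h_j}(S_n)\to\infty$. By \eqref{eq:threshold}, $M^*$ succeeds.

\emph{From (b) to (c).} Let $M$ be set-driven, and let $\mu$ be admissible for $h$ with support $E$. There is a finite $T\subseteq E$ such that $M(S)\in A_h$ for all finite $S$ with $T\subseteq S\subseteq E$. Otherwise we could alternately enlarge the current set to one on which $M$ errs and add the next element of $E$, which gives a presentation with infinitely many errors. So the error probability is at most $\sum_{e\in T}(1-\mu(e))^n$.

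\emph{From (d) to (a).} A presentation $e_1,e_2,\dots$ of $h$ defines the admissible distribution $\mu=\sum_t2^{-t}\delta_{e_t}$. At time $n$, form $\mu_n$ by moving the mass of the terms with $t>n$ to $e_n$. Let $\nu_n$ be the law of the randomized learner's answer on $n$ samples from $\mu_n$. It is within $n2^{-n}$ in total variation of the law under $\mu$, so $\nu_n(A_h)\to1$. By a union bound, some answer lies in $A_{h_j}$ for all $j$ with $\nu_n(A_{h_j})\ge1-2^{-j-1}$. Output such an answer. The target eventually always meets this condition.
\end{proof}

Identification is the case $A_h=\{h\}$. Generation needs one more step, because novelty depends on the data.

\begin{corollary}[Random bags]\label{cor:random}
For a countable class, the following are equivalent: generatability from bags; generatability by a set-driven generator; generation from independent admissible bags with exponentially small error; and generation from such bags, possibly randomized, with error tending to zero.
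\end{corollary}

\begin{proof}
Let $D_j$ be the union of those intersections $\bigcap_{i\in F}h_i$ with $j\in F\subseteq\{1,\dots,j\}$ that are finite. It is a finite subset of $h_j$. Put $A_{h_j}=h_j\setminus D_j$. The set $D_j$ is eventually covered by any presentation, and it is covered by a random sample except with exponentially small probability. So a generator in any of the four senses is a learner for these answer sets in the same sense.

Conversely, given an answer $x$ and the set $S$ of observed bags, let $F=\{j\le|S|:x\in A_{h_j}\}$. If $F\ne\varnothing$, then $\bigcap_{j\in F}h_j$ is infinite, since otherwise $x\in D_{\max F}$. Output its least unseen point, or a fixed point if $F=\varnothing$. This is correct for $h_j$ whenever $x\in A_{h_j}$ and $|S|\ge j$. The second condition holds eventually on a presentation, and fails with exponentially small probability on a random sample. Now apply Theorem~\ref{thm:equiv}.
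\end{proof}

Thus a fixed countable class admits either an exponential rate or no consistent generator, and Theorem~\ref{thm:complete} and Corollary~\ref{cor:nocriterion} describe the boundary between the two cases.

\section{Conclusion}

Generation from text is easy because the valid outputs are also the evidence. Hiding the labels inside a bag separates the two. After that, generation expresses every limit problem, and on countable classes it is exactly as hard as the games that define it. What survives on countable classes is the equivalence of adversarial, unordered and random data.

We leave three questions.
\begin{enumerate}[label=(\roman*)]
\item \emph{Other rules.} Which rules with $0\in W$ or $r\in W$ are complete? Must-link pairs are the first case to settle. Appendix~\ref{app:tame} shows that some of these rules are simple.
\item \emph{Few hidden bits.} Connected contrastive presentations have a simple criterion (Appendix~\ref{app:tame}). How does the complexity grow with a bound on the number of components?
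\item \emph{Effective normalization.} Theorem~\ref{thm:equiv} uses ordinal ranks. Does an indexed class with a computable generator always have a computable set-driven one?
\end{enumerate}

\appendix
\section{Proofs for Section~\ref{sec:guards}}\label{app:guards}

\begin{proof}[Proof of Lemma~\ref{lem:guards}]
We define random maps, show that one map can reject a forbidden multiset, and take a union bound.

\emph{The random maps.} Choose $\gamma_1,\dots,\gamma_m$ independently. For $\gamma_i$, first choose $w\in\{w_-,w_+\}$ uniformly. Set the leads as in (b). Set each of the two heads to $1$ with probability $w/r$, independently. Then complete each block, independently and uniformly, so that its sum is $w$. This is possible because $1\le w\le r-1$. Properties (a) and (b) always hold. Given $w$, each column of a data block has mean $w/r$, and the pattern on $\Tx$ is uniform among those of weight $w$.

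\emph{One multiset.} Let $Z$ be a multiset of $r$ columns that meets a data block and is not a data block. At least $m-r$ indices $i\ge1$ have $\Bl_i$ disjoint from $Z$. Fix one, and let $S$ be the sum of $\gamma_i$ over $Z$. We show that $S\notin W$ has positive probability.

Counting multiplicities, let $Z$ contain $l$ leads and $f$ other columns of $\Bl_0,\dots,\Bl_m$. Then $l+f<r$, and
\[
\mathbb E[S\mid w]=l+f\,\frac{w-1}{r-1}+(r-l-f)\frac wr=w+\frac{r-w}{r}\Big(l-\frac f{r-1}\Big).
\]
If $l>f/(r-1)$, then $S>w_+$ has positive probability given $w=w_+$. If $l<f/(r-1)$, then $S<w_-$ has positive probability given $w=w_-$. In the remaining case $rl=l+f<r$, so $l=f=0$. Condition on $w=w_+$. Then $S$ has mean $w_+$, so it suffices to show that $S$ is not constant.

Suppose that it is. The contributions of $\Tx$ and of $\Ys\cup\No$ are independent, so both are constant. Exchanging a $0$ and a $1$ shows that all columns of $\Tx$ have the same multiplicity in $Z$. Likewise, the columns of $\Ys$ other than the head have a common multiplicity $n'$, and those of $\No$ have a common multiplicity $n''$. This is trivial for $r=2$. For $r\ge3$, some value $\xi\in\{0,1\}$ of the head satisfies $0<w-\xi<r-1$, and the same exchange applies. If the shared head has multiplicity $n$, then $\Ys\cup\No$ contributes
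\[
n\xi+(n'+n'')(w-\xi).
\]
Both values of $\xi$ occur, so $n=n'+n''$. Thus $Z$ is a sum of whole data blocks. As it has size $r$, it is a single data block, a contradiction.

\emph{The union bound.} The law of $S$ is unchanged by renaming the blocks $\Bl_j$ that $Z$ meets. Up to such renaming there are finitely many possibilities for $Z$, whatever $m$ is. So $\Pr(S\notin W)\ge\delta$ for some $\delta>0$ that depends only on $r$ and $W$. After decreasing $\delta$, every column other than a lead also equals $0$ under each $\gamma_i$ with probability at least $\delta$, except possibly for one index $i$. The lead of $\Bl_j$ with $j\ge1$ equals $0$ under $\gamma_j$. There are fewer than $r(m+4)$ columns, so (c) or (d) fails with probability at most
\[
r(m+4)(1-\delta)^{m-1}+\big(r(m+4)\big)^r(1-\delta)^{m-r}.
\]
This is less than $1$ for large $m$.
\end{proof}

\section{Further Discussion}\label{app:tame}

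Two nearby models have simple criteria.

\paragraph{Connected presentations.}
Allow only contrastive presentations whose pairs form a connected graph. This holds almost surely when the positive and the negative endpoint are drawn independently from fixed distributions. A countable class is then generatable if and only if no two members are disjoint.

If $h\cap g=\varnothing$, the complete bipartite graph between $h$ and $g$ presents both, and no output serves both. Conversely, on a connected presentation of $h$, a hypothesis that is never refuted agrees on all observed points with $h$ or with its complement. It meets $h$, so it contains $h$. At time $n$, list the consistent hypotheses among $h_1,\dots,h_n$, take the longest initial part of the list with infinite intersection, and output an unseen point of that intersection. Eventually every consistent hypothesis before $h$ contains $h$, so this initial part includes $h$.

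\paragraph{Bags with at least one positive.}
For $r\ge2$ and $W=\{1,\dots,r\}$, a countable class is generatable if and only if all its finite intersections are infinite. If they are, output an unseen point of $h_1\cap\dots\cap h_n$ at time $n$. Otherwise let $F$ be a minimal finite family with finite intersection. For $x\in h\in F$, any bag that contains $x$ and a point common to $F\setminus\{h\}$ is valid for all of $F$. Such bags form a presentation of every member of $F$, and it eventually shows all their common points. So no generator succeeds. Removing the single count $r$ from $W$ turns this criterion into the complete problem of Theorem~\ref{thm:complete}.

\end{document}
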